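# ON THE FAILURE OF THE TRAUB–WOŹNIAKOWSKI CONJECTURE AND THE NEAR-OPTIMALITY OF MR AMONG DETERMINISTIC ALGORITHMS FOR SYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traub and Woźniakowski conjectured in 1984 that, on every orthogonally invariant class of real nonsingular $n\times n$ matrices, the Krylov vectors $Ab,\dots,A^kb$ are the best matrix-vector products a deterministic algorithm can use to reduce the residual of $Ax=b$. Chou proved this up to a factor of two. We show that the conjecture is false and that the factor two cannot be improved. For the class of all nonsingular skew-symmetric matrices and every relative tolerance below one, exactly $n/2$ products are needed, whereas Krylov information needs $n-1$. For even $n$ and small tolerances, essentially the same gap occurs on the orthogonal similarity class of every matrix in a nonempty open set. A gap of more than one product is possible only when at least $\lfloor n/2\rfloor$ products are needed. For symmetric matrices, including indefinite ones, we prove that no such breakdown occurs: on every orthogonally invariant class, in every dimension and for every tolerance, the minimal residual (MR) method is within two products of the best deterministic algorithm. For even $n$, these results determine up to additive constants which pairs of optimal cost and Krylov cost can occur. We assume exact arithmetic and count only products with $A$.

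**Key words.** Krylov subspace methods, minimal residual method, information-based complexity, worst-case convergence, skew-symmetric matrices, symmetric indefinite matrices, tridiagonal Toeplitz matrices

**AMS subject classifications.** 65F10, 65Y20, 68Q17

## 1. Introduction.

Consider a linear algebraic system

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is nonsingular, $n\ge2$, and $b$ has Euclidean norm $\|b\|=1$. Let $\mathcal K_i(A,b)=\operatorname{span}\{b,Ab,\dots,A^{i-1}b\}$. With zero initial guess, the minimal residual (MR) method spends $i$ products with $A$ to obtain the residual $r_i$ characterized by

$$\|r_i\|=\operatorname{dist}\bigl(b,A\mathcal K_i(A,b)\bigr),\qquad r_i\perp A\mathcal K_i(A,b),\qquad b^Tr_i=\|r_i\|^2. \tag{1.2}$$

Its standard implementations are MINRES [14] and GMRES [16]. For symmetric $A$ with eigenvalues $\lambda_l$, the worst case over all right hand sides is

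$$M_i\equiv\max_{\|b\|=1}\|r_i\|=\min_{\deg p\le i,\ p(0)=1}\ \max_l|p(\lambda_l)|; \tag{1.3}$$

see [7, 8]. Liesen and Tichý [9, 10] evaluated this quantity in the next-to-last step. For the one-dimensional Poisson matrix they found $M_{n-1}=1/n$, so that MR can remain far from the solution until the very end. Does such a result describe the difficulty of the linear system, or only a weakness of Krylov subspaces?

A precise form of this question is due to Traub and Woźniakowski [19]. A *$k$-product algorithm* generates vectors $v_1,\dots,v_{k+1}\in\mathbb R^n$, where $v_j$ is an arbitrary deterministic function of $b,Av_1,\dots,Av_{j-1}$, and it returns $v_{k+1}$ as an approximate solution. It uses *Krylov information* if $v_j=A^{j-1}b$ for $j\le k$. A nonempty class $F$ of nonsingular matrices is *orthogonally invariant* if with each $A$ it contains the set

$$[A]\equiv\{U^TAU:\ U^TU=I\}.$$

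The algorithm may depend on $F$. For $0\le\varepsilon<1$, let $m(\varepsilon)$ be the least $k$ for which some $k$-product algorithm achieves a residual norm at most $\varepsilon$ for all $A\in F$. Let $m^{Kr}(\varepsilon)$ be the corresponding number for algorithms that use Krylov information, and $m^{MR}(\varepsilon)$ the one for MR. By invariance, these numbers do not depend on $b$. It is shown in [19] that

$$m(\varepsilon)\le m^{Kr}(\varepsilon)\le m^{MR}(\varepsilon)\le m^{Kr}(\varepsilon)+1, \tag{1.4}$$

and it is conjectured there that

$$m(\varepsilon)=m^{Kr}(\varepsilon)\quad\text{for every orthogonally invariant class.} \tag{1.5}$$

Building on work of Nemirovsky and Yudin [13], Chou [3] proved that

$$m^{Kr}(\varepsilon)\le 2m(\varepsilon)+2 . \tag{1.6}$$

Nemirovsky [12] proved (1.5) for a number of important classes under the assumption $m(\varepsilon)\le(n-3)/2$. An account of the conjecture and of both results is given in [20, Section 5]. The main motivation there is the case $k\ll n$, and neither result gives a lower bound on $m(\varepsilon)$ beyond $n/2$. In particular, neither reaches the steps studied in [10].

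Later work has concentrated on randomized algorithms. The lower bounds in [1, 2, 4, 17] concern particular classes, such as orthogonal matrices or matrices with a given condition number or spectral inclusion set, and most of them hold up to constant factors. A simulation theorem for deterministic algorithms that also use $A^T$ appears in [5]. These results do not decide (1.5).

Here we settle the conjecture. Our two main results are the following.

* The conjecture is false, and the factor two in (1.6) is best possible. For the class of all nonsingular *skew-symmetric* matrices of even order $n$, we have $m(\varepsilon)=n/2$ and $m^{Kr}(\varepsilon)=n-1$ for all $0\le\varepsilon<1$ (Theorem 3.2).
* For every orthogonally invariant class of *symmetric* matrices, with no assumption on definiteness or dimension, we have $m^{MR}(\varepsilon)\le m(\varepsilon)+2$ (Theorem 4.3).

A gap of more than one product can occur only in the second half of the iteration (Proposition 2.2). Such gaps are not peculiar to skew-symmetry. For even $n$ and small $\varepsilon$ they also occur for $F=[A]$, with $A$ ranging over an open set that contains matrices arbitrarily close to the identity (Theorem 3.3). For even $n$ we obtain, up to additive constants, all pairs $(m(\varepsilon),m^{Kr}(\varepsilon))$ that can occur (Corollary 4.5). As in [19], we work in exact real arithmetic and count only products with $A$.

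Section 2 contains lower bounds that hold for all matrices. The counterexamples are given in Section 3, and symmetric matrices are treated in Section 4. In Section 5 we apply the results to tridiagonal Toeplitz matrices, and Section 6 concludes. Two standard facts used in Section 4 are proved in the Appendix.

## 2. Lower bounds for general matrices.

Fix a nonsingular matrix $A$ and a $k$-product algorithm. Call an orthogonal matrix $U$ *admissible* if $Ub=b$. The MR residual norms for $U^TAU$ and for $A$ then coincide. Let $v_1,\dots,v_{k+1}$ be the vectors generated when the algorithm is applied to $U^TAU$, and put

$$w_j\equiv Uv_j,\qquad W_j\equiv\operatorname{span}\{b,w_1,Aw_1,\dots,w_j,Aw_j\}. \tag{2.1}$$

The residual norm achieved by the algorithm is

$$\rho(U)\equiv\|b-U^TAUv_{k+1}\|=\|b-Aw_{k+1}\|. \tag{2.2}$$

**2.1. Rotations that an algorithm cannot detect.** We will construct $U$ while the algorithm runs. This is the resisting oracle technique of [3, 13], which we use in the following form.

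LEMMA 2.1. *Let $U$ be admissible, let $0\le j\le k$, and write $w_{j+1}=a+u$ with $a\in W_j$ and $u\perp W_j$. If $u'\perp W_j$ and $\|u'\|=\|u\|$, then there is an admissible $U'$ for which $w_1,\dots,w_j$ are unchanged and $w_{j+1}$ is replaced by $a+u'$.*

*Proof.* Let $R$ be an orthogonal matrix that is the identity on $W_j$ and maps $u$ to $u'$, and put $U'=RU$. For $l\le j$,

$$U'^TAU'v_l=U^TR^TAw_l=U^TAw_l=U^TAUv_l .$$

By induction on $l$, the algorithm receives the same first $j$ products in both runs. Hence it generates the same vectors $v_1,\dots,v_{j+1}$. □

Taking $j=k$ and $u'=-u$, and averaging the two residuals, we get

$$\max\{\rho(U),\rho(U')\}\ \ge\ \|b-Aa\|\ \ge\ \operatorname{dist}(b,AW_k). \tag{2.3}$$

For Krylov information we have $W_k=\mathcal K_{k+1}(A,b)$, and (2.3) gives the last inequality in (1.4).

**2.2. The first half of the iteration.** The next statement should be regarded as a variant of Nemirovsky's result [12]. We include a proof because we need it for arbitrary classes.

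PROPOSITION 2.2. *Let $A$ be nonsingular and $2k+2\le n$. For every $k$-product algorithm there is an admissible $U$ with $\rho(U)\ge\|r_{k+1}\|$. Consequently, for every orthogonally invariant class,*

$$\min\{m^{MR}(\varepsilon)-1,\ \lfloor n/2\rfloor\}\ \le\ m(\varepsilon)\ \le\ m^{MR}(\varepsilon)\ \le\ n. \tag{2.4}$$

*Proof.* We may assume that $r\equiv r_{k+1}\ne0$. Put $Z_j=\mathcal K_{k+1-j}(A^T,A^Tr)$. We arrange successively that $W_j\perp Z_j$ for $j=0,\dots,k$. For $j=0$ this follows from (1.2). Suppose that it holds for some $j<k$. Then

$$\dim W_j+\dim Z_j\le(2j+1)+(k+1-j)\le 2k+1<n ,$$

so some nonzero vector is orthogonal to both spaces. By Lemma 2.1 we can therefore make $w_{j+1}$ orthogonal to $Z_j$. Since $Z_{j+1}$ and $A^TZ_{j+1}$ are contained in $Z_j$, we obtain $W_{j+1}\perp Z_{j+1}$.

For $j=k$ this means that $r\perp AW_k$. Thus $\operatorname{dist}(b,AW_k)\ge b^Tr/\|r\|=\|r\|$, and (2.3) proves the first claim. If $m(\varepsilon)<\lfloor n/2\rfloor$, this claim applies with $k=m(\varepsilon)$ to every $A\in F$ and yields $m^{MR}(\varepsilon)\le m(\varepsilon)+1$. The other inequalities in (2.4) are clear. □

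When $m^{MR}(\varepsilon)$ is close to $n$, the bounds on $m(\varepsilon)$ in (2.4) differ by a factor of two. We will see that, up to additive constants, skew-symmetric matrices attain the lower bound and symmetric matrices attain the upper bound.

## 3. Nonsymmetric matrices.

In this section $n$ is even.

**3.1. Skew-symmetric matrices.** A Krylov subspace method always multiplies a vector from the span of what it has already seen. The following algorithm always multiplies a vector orthogonal to that span.

THEOREM 3.1. *Let $A=-A^T$ be nonsingular. For $j=1,\dots,n/2$, choose a unit vector*

$$v_j\ \perp\ b,\ v_1,\ Av_1,\ \dots,\ v_{j-1},\ Av_{j-1}, \tag{3.1}$$

*and put $V=[v_1,\dots,v_{n/2}]$. Then $(AV)c=b$ has a unique solution $c$, and $x=Vc$ solves (1.1). Hence every nonsingular real skew-symmetric system can be solved exactly with $n/2$ products.*

*Proof.* There are $2j-1\le n-1$ conditions in (3.1), so $v_j$ exists. The matrix $V^TAV$ is skew-symmetric, and by (3.1) its entries below the diagonal vanish. Thus $V^TAV=0$. Both $V$ and $AV$ have rank $n/2$, so the range of $AV$ is the whole orthogonal complement of the range of $V$. By (3.1), this complement contains $b$. □

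The range of $V$ is a Lagrangian subspace for the form $u^TAv$. Building such a subspace one vector at a time is classical, and the associated antitriangular form of $A$ is studied in [18]. What matters here is that each new vector costs a single product, and that the subspace can be steered to contain the unknown solution.

To compare with MR, let $d$ be even and $\eta>0$. Define $d\times d$ tridiagonal matrices $A_\pm(\eta)$ by their action on the unit vectors,

$$A_\pm(\eta)e_l=\beta_le_{l+1}\pm\beta_{l-1}e_{l-1},\qquad l=1,\dots,d. \tag{3.2}$$

Here $\beta_0=\beta_d=0$, and otherwise $\beta_l=\eta$ for odd $l$ and $\beta_l=1$ for even $l$. The matrix $A_+(\eta)$ is symmetric, $A_-(\eta)$ is skew-symmetric, and $|\det A_\pm(\eta)|=\eta^d$. For $b=e_1$, the Krylov subspace of dimension $d-1$ is spanned by $e_1,\dots,e_{d-1}$. Its image under $A_\pm(\eta)$ is the hyperplane orthogonal to

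$$y=e_1+(\mp\eta)e_3+\dots+(\mp\eta)^{d/2-1}e_{d-1}. \tag{3.3}$$

For both signs, the next-to-last MR residual norm is therefore

$$\|r_{d-1}\|=\|y\|^{-1}=\bigl(1+\eta^2+\dots+\eta^{d-2}\bigr)^{-1/2}. \tag{3.4}$$

THEOREM 3.2. *For every orthogonally invariant class of nonsingular skew-symmetric matrices,*

$$\min\{m^{MR}(\varepsilon)-1,\ n/2\}\ \le\ m(\varepsilon)\ \le\ \min\{m^{MR}(\varepsilon),\ n/2\}. \tag{3.5}$$

*If $m^{MR}(\varepsilon)=n$, then*

$$m(\varepsilon)=n/2,\qquad m^{Kr}(\varepsilon)=n-1 . \tag{3.6}$$

*For the class of all nonsingular skew-symmetric matrices, (3.6) holds for every $0\le\varepsilon<1$. In particular, (1.5) is false for every even $n\ge4$, and the factor two in (1.6) cannot be reduced.*

*Proof.* The bounds (3.5) follow from (2.4) and Theorem 3.1. If $m^{MR}(\varepsilon)=n$, they give $m(\varepsilon)=n/2$, and (1.4) gives $m^{Kr}(\varepsilon)\ge n-1$.

Conversely, $n-1$ Krylov products suffice. If $b,\dots,A^{n-1}b$ are linearly dependent, then $r_{n-1}=0$. Otherwise $A$ is known on a hyperplane. This determines $A$, because a skew-symmetric matrix of rank at most one is zero.

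Finally, (3.4) with $d=n$ tends to one as $\eta\to0$. Hence the class of all nonsingular skew-symmetric matrices has $m^{MR}(\varepsilon)=n$ for every $\varepsilon<1$. □

Thus, on skew-symmetric classes, MR is optimal up to one product as long as fewer than $n/2$ products are available. With $n/2$ products the best attainable residual drops to zero, even if MR has made almost no progress.

Ill-conditioning is needed here only to cover all tolerances. A nonsingular matrix $A$ with distinct eigenvalues has a cyclic vector, and for such a right hand side $r_{n-1}\ne0$. Hence, for every class containing $[A]$,

$$m^{MR}(\varepsilon)=n\quad\text{and}\quad m^{Kr}(\varepsilon)\ge n-1\quad\text{for all sufficiently small }\varepsilon>0. \tag{3.7}$$

So (3.6) also holds for small $\varepsilon$ on the class of skew-symmetric matrices with condition number at most $\kappa$, for each $\kappa>1$.

A direct implementation of Theorem 3.1 needs $O(n^3)$ further operations. We do not propose it as a solver for matrices whose products are cheap.

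**3.2. Matrices without special structure.** If the algorithm knows $A$ up to orthogonal similarity, then about $n/2$ products can suffice without any symmetry. Part (ii) of the next theorem is our only statement about randomized algorithms.

THEOREM 3.3. *Let $n$ be even.*

*(i) There is an open set $\mathcal O$ of nonsingular matrices, whose closure contains $I$, such that for each $A\in\mathcal O$ the class $[A]$ satisfies (3.7), while $m(\varepsilon)\le n/2+1$ for all $0\le\varepsilon<1$.*

*(ii) For Lebesgue almost every $A\in\mathbb R^{n\times n}$ there is a procedure, depending on $A$, that recovers each $B\in[A]$ with probability one from its products with $n/2+1$ independent standard Gaussian vectors.*

*Proof.* Put $k=n/2$. Call a pair $(A,G)$ with $G\in\mathbb R^{n\times k}$ *regular* if the linear map $X\mapsto(AX-XA)G$ is injective on the skew-symmetric matrices. This says that a Gram determinant, which is a polynomial in the entries of $A$ and $G$, is nonzero.

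For fixed $V\in\mathbb R^{n\times k}$, the derivative of the map $U\mapsto U^TAUV$ on the orthogonal group sends the tangent vector $XU$ to $U^T(AX-XA)UV$. Therefore an orthogonal solution $U$ of

$$U^TAUV=BV \tag{3.8}$$

is isolated whenever $(A,UV)$ is regular.

Let $\mathcal O_0$ be the set of all $A$ such that $(A,G)$ is regular whenever $G^TG=I$ and $G^TAG$ is upper triangular. The matrices with $G^TG=I$ form a compact set, so the complement of $\mathcal O_0$ is closed. Moreover, $A\in\mathcal O_0$ implies $I+\tau A\in\mathcal O_0$ for all $\tau\ne0$.

We show that $\mathcal O_0$ contains the block diagonal matrix $A_0$ with blocks

$$\begin{bmatrix}0&-l\\ 1/l&0\end{bmatrix},\qquad l=2,\dots,k+1.$$

Here $A_0^2=-I$, and $A_0^TA_0$ is diagonal with distinct entries. Let $G=[g_1,\dots,g_k]$ have orthonormal columns, with $G^TA_0G$ upper triangular. (One example is $g_j=e_{2j}$.) The span of $g_1,A_0g_1,\dots,g_j,A_0g_j$ is $A_0$-invariant, hence of even dimension, and for $j<k$ it is orthogonal to $g_{j+1}$. It follows that $[G,A_0G]$ has rank $n$.

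Now let $X$ be skew-symmetric, let $D=A_0X-XA_0$, and suppose that $DG=0$. Since $DA_0=-A_0D$, we also have $DA_0G=0$, and so $D=0$. By transposition, $X$ commutes with $A_0^T$ as well, and hence with $A_0^TA_0$. Thus $X$ is diagonal, which means that $X=0$. This proves $A_0\in\mathcal O_0$.

For (i), let $\mathcal O$ consist of the nonsingular matrices in $\mathcal O_0$ with distinct eigenvalues. This set is open and nonempty, its closure contains $I$, and (3.7) holds. Given $A\in\mathcal O$ and an unknown $B\in[A]$, choose unit vectors $v_1,\dots,v_k$ with $v_j\perp v_l,Bv_l$ for $l<j$, and let $V$ have these columns.

For each solution $U$ of (3.8), the matrix $G=UV$ has orthonormal columns, and $G^TAG=V^TBV$ is upper triangular. All solutions are therefore isolated, and by compactness there are finitely many. So only finitely many matrices in $[A]$ agree with the products $BV$. One more product, with a vector outside the kernels of their nonzero differences, identifies $B$ and hence $B^{-1}b$.

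For (ii), note that the Gram determinant is not identically zero. Hence for almost every $A$ the pair $(A,G)$ is regular for almost every $G$. Fix such an $A$, let $B=U_0^TAU_0$, and let $V$ consist of the first $k$ Gaussian vectors. Consider the matrices $U^TAU$ for which (3.8) holds and $(A,UV)$ is regular. They form a countable set, determined by $A$, $V$ and $BV$. Since $U_0V$ is again Gaussian, this set almost surely contains $B$. The product with the last Gaussian vector almost surely distinguishes $B$ from its other members. □

## 4. Symmetric matrices.

The proof of Proposition 2.2 keeps a fixed vector $r$ orthogonal to $AW_j$, and it runs out of dimensions after $n/2$ steps. For symmetric $A$ we let this vector change, multiplying it by a factor $I-t_jA$ in each step. This removes the restriction on the dimension. The difficulty is to control the norm of the vector, since for indefinite $A$ every factor with $t_j\ne0$ has norm larger than one.

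**4.1. Construction of a worst-case rotation.** Let $A$ be symmetric and nonsingular, and assume that $r\equiv r_{k+2}\neq0$. For real numbers $t_0,\dots,t_k$ to be chosen, define

$$y_0=r,\quad s_0=0,\qquad y_{j+1}=(I-t_jA)y_j,\quad s_{j+1}=s_j+t_j, \tag{4.1}$$

and put

$$Z_j=\mathcal K_{k+2-j}(A,Ay_j),\qquad j=0,\dots,k+1. \tag{4.2}$$

The *compression* of $A$ to a subspace is the restriction of $PA$ to that subspace, where $P$ is the orthogonal projector onto it. Let $T_j$ be the compression of $A$ to $Z_j$, and let $I_j$ be the convex hull of the eigenvalues of $T_j$. Since $Z_{j+1}\subseteq Z_j$, we have $I_{j+1}\subseteq I_j$.

LEMMA 4.1. *For every $k$-product algorithm there are an admissible $U$ and numbers $t_0,\dots,t_k$ such that*

*(a) $Z_j\perp W_j$ and $b^Ty_j=\|r\|^2$ for $j=0,\dots,k+1$;*

*(b) $1+s_j\lambda\ge0$ for $\lambda\in I_j$ and $j=0,\dots,k+1$;*

*(c) $t_j\lambda\le1$ for $\lambda\in I_j$ and $j=0,\dots,k$.*

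*Proof.* For $j=0$, (a) follows from (1.2), and (b) is trivial. Suppose that (a) and (b) hold for some $j\le k$. We choose $t_j$, and modify $U$ by Lemma 2.1, so that (c) holds for $j$ and (a), (b) hold for $j+1$. The spaces $W_0,\dots,W_j$ are not affected by the modification.

For any choice of $t_j$ we have $b^Ty_{j+1}=b^Ty_j$, since $Ay_j\in Z_j$ and $b\in W_j$. Also $Z_{j+1}\subseteq Z_j$ is orthogonal to $W_j$, and each of its elements has the form

$$(I-t_jA)z\quad\text{with}\quad z\in Z_j,\ Az\in Z_j. \tag{4.3}$$

Write $w_{j+1}=a+u$ as in Lemma 2.1.

If $u=0$, take $t_j=0$. Then $w_{j+1}\in W_j$, and $z^TAw_{j+1}=(Az)^Tw_{j+1}=0$ for $z$ as in (4.3). This gives (a). Properties (b) and (c) are immediate.

Now let $u\ne0$. Let $P$ be the orthogonal projector onto $W_j^\perp$, and let $C$ be the compression of $A$ to this space. By (A.1) in the Appendix, there are numbers $\xi_-\le\lambda_{\min}(C)$ and $\xi_+\ge\lambda_{\max}(C)$, and vectors $u_\pm\in W_j^\perp$ of norm $\|u\|$, with $(\xi_\pm I-C)u_\pm=PAa$. Equivalently,

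$$(A-\xi_\pm I)(a+u_\pm)\in W_j. \tag{4.4}$$

Write $I_j=[\alpha,\beta]$. Since $Z_j\subseteq W_j^\perp$, we have $\xi_-\le\alpha\le\beta\le\xi_+$. By (a), $y_j\ne0$. As $j\le k$, it follows that $T_jAy_j=A^2y_j\ne0$, so $\alpha$ and $\beta$ are not both zero. We choose $t_j$ as follows.

* If $\alpha\ge0$, then $\beta>0$, and we take $t_j=1/\xi_+$. If $\beta\le0$, then $\alpha<0$, and we take $t_j=1/\xi_-$. In both cases $0\le t_j\lambda\le1$ on $I_j$.
* If $\alpha<0<\beta$, then (b) says that $s_j\in S\equiv[-1/\beta,-1/\alpha]$. We have $1/\xi_+\in(0,1/\beta]$ and $1/\xi_-\in[1/\alpha,0)$, so both values satisfy (c). The points $s_j+1/\xi_\pm$ lie on opposite sides of $s_j$, and their distance does not exceed the length of $S$. Hence at least one of them lies in $S$, and we choose $t_j=1/\xi_\pm$ accordingly.

In each case (c) holds, and $1+s_{j+1}\lambda\ge0$ on $I_j\supseteq I_{j+1}$.

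Use Lemma 2.1 to make $w_{j+1}=a+u_\pm$ with the chosen sign. By (4.4), $(I-t_jA)w_{j+1}\in W_j$. Since $t_j\ne0$, it follows that $W_{j+1}=W_j+\operatorname{span}\{w_{j+1}\}$. For $z$ as in (4.3),

$$w_{j+1}^T(I-t_jA)z=\bigl((I-t_jA)w_{j+1}\bigr)^Tz=0 .$$

This proves (a). □

Relation (4.4) turns a product chosen by the algorithm into a step of a rational Krylov method [15] with pole $\xi_\pm$. The signs are chosen so that the reciprocals of the poles nearly cancel.

**4.2. The lower bound.** If (b) and (c) held on the whole spectrum of $A$, then $1+u\le e^u$ would give $0\le(1+s_{k+1}\lambda)\prod_j(1-t_j\lambda)\le1$ there. They hold only on the shrinking intervals $I_j$. We use Gauss quadrature to carry the estimate from one interval to the next.

LEMMA 4.2. *For the numbers $t_j$ of Lemma 4.1,*

$$\|(I+s_{k+1}A)y_{k+1}\|\le\|r\|. \tag{4.5}$$

*Proof.* For real $s$, put

$$\phi_s(\lambda)=4s^2\int_0^1(1-\tau)e^{2s\tau\lambda}\,d\tau,\qquad\text{so that}\qquad\lambda^2\phi_s(\lambda)=e^{2s\lambda}-1-2s\lambda .$$

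All derivatives of $\phi_s$ of even order are nonnegative on $\mathbb R$, for either sign of $s$. With $f_j\equiv Ay_j$, define

$$\Psi_j=\|y_j\|^2+2s_j\,y_j^TAy_j+f_j^T\phi_{s_j}(T_j)f_j. \tag{4.6}$$

Then $\Psi_0=\|r\|^2$. We claim that $\Psi_{j+1}\le\Psi_j$ for $j\le k$.

Write $t=t_j$, $s=s_j$ and $s'=s+t$. Since $Af_j\in Z_j$, we have $f_{j+1}=(I-tT_j)f_j$. Since $Z_{j+1}\subseteq Z_j$, we have $Z_{j+1}=\mathcal K_{k+1-j}(T_j,f_{j+1})$, and $T_{j+1}$ is the compression of $T_j$ to this space. Hence (A.2) gives

$$f_{j+1}^T\phi_{s'}(T_{j+1})f_{j+1}\ \le\ f_j^T(I-tT_j)^2\phi_{s'}(T_j)f_j. \tag{4.7}$$

Expanding $y_{j+1}=y_j-tf_j$, we find

$$\|y_{j+1}\|^2+2s'y_{j+1}^TAy_{j+1}=\|y_j\|^2+2s\,y_j^TAy_j+f_j^T\bigl((t^2-4s't)I+2s't^2T_j\bigr)f_j. \tag{4.8}$$

Adding (4.7) and (4.8) shows that $\Psi_{j+1}-\Psi_j\le f_j^T\psi(T_j)f_j$, where

$$\psi(\lambda)=t^2-4s't+2s't^2\lambda+(1-t\lambda)^2\phi_{s'}(\lambda)-\phi_s(\lambda).$$

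Using $(1+2s'\lambda)(1-t\lambda)^2=1+2s\lambda+(t^2-4s't)\lambda^2+2s't^2\lambda^3$, we obtain

$$\lambda^2\psi(\lambda)=e^{2s\lambda}\bigl((1-t\lambda)^2e^{2t\lambda}-1\bigr).$$

If $t\lambda\le1$, then $0\le1-t\lambda\le e^{-t\lambda}$, and so $\psi(\lambda)\le0$. (For $\lambda=0$ this follows by continuity.) By (c), this applies to all eigenvalues of $T_j$, which proves the claim.

Finally, let $s=s_{k+1}$. The space $Z_{k+1}$ has dimension one, so $T_{k+1}$ is a number $\theta$, and $1+s\theta\ge0$ by (b). Therefore $e^{2s\theta}\ge(1+s\theta)^2$, which gives $\phi_s(\theta)\ge s^2$ if $\theta\ne0$. The same bound holds for $\theta=0$, since $\phi_s(0)=2s^2$. Consequently,

$$\|(I+sA)y_{k+1}\|^2=\|y_{k+1}\|^2+2s\,y_{k+1}^TAy_{k+1}+s^2\|f_{k+1}\|^2\le\Psi_{k+1}\le\Psi_0=\|r\|^2 .\qquad\square$$

THEOREM 4.3. *Let $A$ be symmetric and nonsingular, and let $k\ge0$. For every $k$-product algorithm there is an orthogonal $U$ with $Ub=b$ such that the residual norm achieved by the algorithm for $U^TAU$ is at least $\|r_{k+2}\|$. Consequently, for every orthogonally invariant class of nonsingular symmetric matrices and every $0\le\varepsilon<1$,*

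$$m(\varepsilon)\le m^{Kr}(\varepsilon)\le m^{MR}(\varepsilon)\le m(\varepsilon)+2. \tag{4.9}$$

*Proof.* We may assume that $r=r_{k+2}\ne0$. Take $U$ from Lemma 4.1, and put $y=(I+s_{k+1}A)y_{k+1}$. By (a), the vector $Ay_{k+1}$ is orthogonal to $b$, $w_{k+1}$ and $Aw_{k+1}$. Hence $y^Tb=\|r\|^2$ and

$$y^TAw_{k+1}=(Ay_{k+1})^Tw_{k+1}+s_{k+1}(Ay_{k+1})^TAw_{k+1}=0 .$$

By (2.2) and (4.5),

$$\|r\|^2=y^T(b-Aw_{k+1})\le\|y\|\,\rho(U)\le\|r\|\,\rho(U).$$

This proves the first claim. Applying it with $k=m(\varepsilon)$ to each $A\in F$ gives (4.9). □

The first claim concerns each individual system. It holds even if the algorithm is told the eigenvalues of $A$ and the sizes of the components of $b$ in the eigenspaces. Example 5.2 below shows that $k+2$ cannot be replaced by $k+1$ in this claim.

**4.3. Consequences.** For symmetric matrices, the worst-case quantities (1.3) describe the difficulty of the problem itself in all steps.

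COROLLARY 4.4. *Let $A$ be symmetric and nonsingular. Let $E_k$ be the infimum, over all $k$-product algorithms, of the supremum of the residual norm over $[A]$. Then for all $k\ge0$,*

$$M_{k+2}\le E_k\le M_{k+1}. \tag{4.10}$$

*Proof.* For the lower bound, apply Theorem 4.3 to a matrix in $[A]$ for which $b$ attains the maximum in (1.3) in step $k+2$. For the upper bound, write the minimizing polynomial for step $k+1$ as $1-\lambda q(\lambda)$. For $B\in[A]$, the vector $q(B)b$ costs $k$ products and has residual norm at most $M_{k+1}$. □

Combining symmetric and skew-symmetric matrices shows that, for even $n$ and up to additive constants, (2.4) is the only general relation between the optimal cost and the cost of MR.

COROLLARY 4.5. *Let $n,d_+,d_-$ be even with $2\le d_+\le d_-\le n$, and suppose that $d_+=d_-$ or $d_+\ge n/2+2$. Then there is an orthogonally invariant class such that, for all $0\le\varepsilon<1$,*

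$$d_+-2\le m(\varepsilon)\le d_+,\qquad d_--1\le m^{Kr}(\varepsilon)\le m^{MR}(\varepsilon)=d_- .$$

*Proof.* Let $F_+$ be the class of nonsingular symmetric matrices with at most $d_+$ distinct eigenvalues. Let $F_-$ be the class of nonsingular skew-symmetric matrices with at most $d_-$ distinct eigenvalues. On $F_\pm$, MR terminates after at most $d_\pm$ steps.

The matrix $A_\pm(\eta)$ of order $d_\pm$ can be extended to a member of $F_\pm$ by a direct summand that repeats one of its eigenvalues, or one of its conjugate pairs. So (3.4) shows that $m^{MR}(\varepsilon)=d_\pm$ on $F_\pm$. By (4.9), every class containing $F_+$ has $m(\varepsilon)\ge d_+-2$.

If $d_+=d_-$, take $F=F_+$. Otherwise take $F=F_+\cup F_-$. The sign of $b^TA^2b=\pm\|Ab\|^2$ then tells after two Krylov products which of the two classes contains $A$. Continuing with MR or with Theorem 3.1, we solve (1.1) with at most $\max\{d_+,n/2+2\}=d_+$ products. The bounds on $m^{Kr}(\varepsilon)$ follow from (1.4). □

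## 5. Tridiagonal Toeplitz matrices.

For a symmetric nonsingular matrix with distinct eigenvalues, [9, Theorem 3.1] gives

$$M_{n-1}=\Bigl(\sum_{l=1}^n\ \prod_{j\ne l}\frac{|\lambda_j|}{|\lambda_j-\lambda_l|}\Bigr)^{-1}. \tag{5.1}$$

For $n\ge3$, Corollary 4.4 shows that no deterministic algorithm with $n-3$ products can guarantee a smaller residual norm on $[A]$. For the Poisson matrix $\operatorname{tridiag}(-1,2,-1)$, the value (5.1) is $1/n$ [10, Theorem 3.3]. The lower bound (5.1) applies equally to the nonsingular indefinite shifts of this matrix, which arise from the one-dimensional Helmholtz equation.

Without symmetry, the MR convergence curve does not determine the difficulty of the problem. For even $n$, consider the Toeplitz matrices $A_\pm\equiv A_\pm(1)$ of order $n$ from (3.2). They have zero diagonal, subdiagonal entries $1$, and superdiagonal entries $\pm1$. Truncating the vector (3.3) after $i+1$ entries shows that, for $b=e_1$, both matrices give

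$$\|r_i\|=\bigl(\lfloor i/2\rfloor+1\bigr)^{-1/2},\qquad i=0,\dots,n-1. \tag{5.2}$$

PROPOSITION 5.1. *Let $n$ be even and $0\le\varepsilon<\sqrt{2/n}$. Then $m(\varepsilon)\ge n-2$ for the class $[A_+]$, whereas $m(\varepsilon)=n/2$ for the class $[A_-]$.*

*Proof.* By (5.2), $m^{MR}(\varepsilon)=n$ for both classes. Now apply (4.9) and (3.6). □

An indefinite Toeplitz matrix also shows that the index $k+2$ in Theorem 4.3 is needed.

EXAMPLE 5.2. Let $A=\operatorname{tridiag}(1,1,1)\in\mathbb R^{3\times3}$, $b=e_1$, and $k=1$. For $c^2+s^2=1$, the image under $A$ of the plane spanned by $e_1$ and $[0,c,s]^T$ has the normal vector $[c+s,-(c+s),s]^T$. Its squared distance from $b$ is

$$\frac{(c+s)^2}{2(c+s)^2+s^2}. \tag{5.3}$$

Taking $s=0$ gives $\|r_2\|^2=1/2$.

Let the algorithm choose $v_1=e_1+e_2$. For any admissible $U$ we have $w_1=[1,c,s]^T$ with $c^2+s^2=1$, and $Aw_1=[1+c,\,1+c+s,\,c+s]^T$. The algorithm can compute the numbers

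$$b^TAw_1=1+c,\qquad w_1^TAw_1=2+2c+2cs,\qquad \|Aw_1\|^2 .$$

The first two determine $c$ and $s$ if $c\ne0$. If $c=0$, the third equals $2+(1+s)^2$ and determines $s=\pm1$. The algorithm can therefore return the combination of $b$, $v_1$ and $U^TAUv_1$ that has residual norm $\operatorname{dist}(b,AW_1)$.

Since $\det[b,w_1,Aw_1]=1-s-2s^2$, this distance is zero unless $s=-1$ or $s=1/2$. In these finitely many cases its square is given by (5.3), which is less than $1/2$. Thus one product achieves a residual norm smaller than $\|r_2\|$ for every admissible $U$.

## 6. Conclusions.

Whether Krylov information is nearly optimal is decided in the second half of the iteration, and the answer depends on the structure of the matrices. Every nonsingular real skew-symmetric system can be solved with $n/2$ products. This disproves the conjecture of Traub and Woźniakowski and shows that Chou's factor two is sharp. On orthogonally invariant classes of symmetric matrices, in contrast, no deterministic algorithm saves more than two products over MR. Explicit worst-case results for late steps, such as those of Liesen and Tichý, therefore give lower bounds for all deterministic algorithms on these classes.

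We have not determined the largest possible value of $m^{Kr}(\varepsilon)-m(\varepsilon)$ for symmetric classes, which by (4.9) is at most two. Our deterministic counterexamples also rely on real arithmetic, and we leave open whether a gap by a constant factor can occur for unitarily invariant classes of complex matrices.

## Appendix.

The first fact is familiar from the trust region subproblem [11]. Let $C$ be a symmetric operator on a nonzero finite-dimensional Euclidean space, let $c$ be a vector in this space, and let $\sigma>0$. Then there are $\xi_-\le\lambda_{\min}(C)$, $\xi_+\ge\lambda_{\max}(C)$ and vectors $u_\pm$ with

$$(\xi_\pm I-C)u_\pm=c,\qquad\|u_\pm\|=\sigma. \tag{A.1}$$

To see this, consider $u(\xi)=(\xi I-C)^{-1}c$ for $\xi>\lambda_{\max}(C)$. Its norm is continuous and tends to zero as $\xi\to\infty$. If the norm takes the value $\sigma$, we have found $\xi_+$ and $u_+$. Otherwise it stays below $\sigma$, and so $c$ is orthogonal to the eigenspace of $\lambda_{\max}(C)$. As $\xi$ decreases to $\xi_+\equiv\lambda_{\max}(C)$, the vector $u(\xi)$ then converges to a solution of $(\xi_+I-C)u=c$ of norm at most $\sigma$. Adding a suitable vector from that eigenspace gives norm $\sigma$. For $\xi_-$, apply the same argument to $-C$ and $-c$.

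The second fact is the sign of the error in Gauss quadrature; see [6]. Let $T$ be symmetric, let $f\ne0$ and $d\ge1$, and let $T'$ be the compression of $T$ to $\mathcal K_d(T,f)$. If $\phi$ is smooth and $\phi^{(2d)}\ge0$ on $\mathbb R$, then

$$f^T\phi(T')f\le f^T\phi(T)f. \tag{A.2}$$

If $\mathcal K_d(T,f)$ is $T$-invariant, equality holds. Otherwise this space has dimension $d$ and $f$ is cyclic for $T'$, so $T'$ has $d$ distinct eigenvalues. Let $h$ be the polynomial of degree at most $2d-1$ that matches $\phi$ and $\phi'$ at these points. The remainder formula for Hermite interpolation gives $h\le\phi$ on $\mathbb R$. Since $T^lf=(T')^lf$ for $l<d$, we have $f^TT^lf=f^T(T')^lf$ for $l\le2d-1$. Hence

$$f^T\phi(T')f=f^Th(T')f=f^Th(T)f\le f^T\phi(T)f .$$
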